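# Simultaneous attainment of local asymptotic minimax risk bounds in explosive mixed normal experiments under asymmetric loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** Explosive Gaussian autoregressions and supercritical branching processes with geometric offspring are studied under untruncated losses that grow like $\exp(\mu|x|^q)$, $0<q<2$, for under-estimation and like a power for over-estimation. For estimators whose risk is moderate at one larger parameter value, the local asymptotic minimax bound is increased by an explicit non-local term, and the new bound is shown to be attained. For $N\ge3$ independent autoregressive series and a LINEX loss which is exponential for under-estimation, an estimator can be efficient at two points $1<\theta<\bar\theta$ if and only if $\bar\theta<\theta^{2-2/N}$. When the asymmetry is reversed, one estimator is efficient at every $\theta>1$.

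## 1. Introduction

An asymptotic optimality theorem has two halves. One is a lower bound for the risk near a given parameter value. The other is an estimator which meets the bound and which, since the true value is unknown, has to meet it at all parameter values at once. For locally asymptotically normal (LAN) families the first half goes back to Hájek [7] and Le Cam, and the second is treated at length by Ibragimov and Has'minskii [8]. Lower bounds for locally asymptotically mixed normal (LAMN) families under symmetric loss can be found in Jeganathan [9], Basawa and Scott [1] and Le Cam and Yang [11].

The best known asymmetric loss is the LINEX loss of Varian [16] and Zellner [17],

$$l(x)=b\,(e^{ax}-ax-1),\qquad a\ne0,\ b>0. \tag{1.1}$$

Lower bounds under asymmetric loss were obtained by Lepskii [12] and Takagi [15] for LAN families, and by Bhattacharya and Basu [3] for LAMN families. Let $W$ be the limiting random information and $G$ an independent standard normal variable. The bound of [3] for the local maximum of the risk $E_\theta\,l((T_n-\theta)/\delta_n)$ is

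$$B=E\,r(W),\qquad r(w)=\inf_\beta\psi(\beta,w),\qquad \psi(\beta,w)=E\,l(\beta+w^{-1/2}G). \tag{1.2}$$

The examples in [3] are the explosive autoregression and the supercritical Galton–Watson process. In both, $\delta_n$ decreases at an exponential rate that depends on $\theta$.

We show that in these models the second half of the optimality theorem can fail, and we determine by how much. Take the loss (1.1) and $N\ge3$ independent autoregressive series with a common coefficient $\theta>1$. (For $N\le2$ the bound $B$ is infinite.) The results then read as follows.

1. Let $a<0$. If an estimator has bounded risk at $\bar\theta$, its local maximum risk at $\theta<\bar\theta$ is asymptotically at least $B+\Pi_n(\theta,\bar\theta)$, where $\Pi_n$ is explicit. This bound is attained, constant included.
2. Let $a<0$. The bound $B$ can be attained at all points of a set if and only if $\bar\theta<\theta^{2-2/N}$ for every two of its points. An estimator that is consistent on $(1,\infty)$ has doubly exponentially large risk at every point.
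3. Let $a>0$. Then a single estimator attains $B$ on all of $(1,\infty)$.

The exponent arises in the following way. A sample path drawn under $\theta$ is less likely under $\bar\theta$ by a factor of about $\exp(-cW\theta^{2n})$, whereas the answer $\theta$ costs about $\exp(c'\bar\theta^{\,n})$ when $\bar\theta$ is true. The estimator must therefore overshoot when $W$ is of order $(\bar\theta/\theta^2)^n$ or less. For $\bar\theta<\theta^2$ this has probability of order $(\bar\theta/\theta^2)^{nN/2}$ and causes a loss of order $\theta^n$. The limit experiment does not see such an event.

The closest ideas come from nonparametric adaptation. Lepskii [13] and Brown and Low [4] showed that a small risk at one point can force a large risk at another, and Duchi and Ruan [6] extended the inequality of [4] to general symmetric losses. Our lower bound is a two-point argument of this kind, applied on the event of small information. Our estimator, like Lepskii's, protects the parameter values at which the rate is fastest. The influence of slowly growing paths on the large deviations of the usual estimators is known; see Bercu [2] and Ney and Vidyashankar [14]. To our knowledge, the obstruction to efficiency in these one-parameter models, its threshold and its exact size are new.

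Section 2 gives the assumptions, verifies them in the two models and defines $\Pi_n$. The lower bound and the estimators attaining it are in Section 3. Section 4 closes with remarks and open questions.

## 2. Preliminaries

Let $X_1,X_2,\dots$ have law $P_\theta$, where $\theta\in\Theta=(1,\infty)$. The laws of $(X_1,\dots,X_n)$ are taken to be mutually absolutely continuous, with likelihood $L_n(\theta)$. Estimators may be randomized. The letters $c,C$ denote positive constants, free of $n$ and uniform over the compact set of parameter values in question. We write $\asymp$ for equality up to such constants and $\Rightarrow$ for convergence in distribution. The model is assumed to satisfy three conditions.

**A1** There are statistics $\hat\theta_n$ and $Q_n\ge0$, and a continuous function $\sigma^2>0$, such that
$$\frac{\partial}{\partial\theta}\log L_n(\theta)=\frac{Q_n(\hat\theta_n-\theta)}{\sigma^2(\theta)}.$$

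**A2** The norming constants are $\delta_n(\theta)=g(\theta)\theta^{-\alpha n}$, where $\alpha>0$ and $g>0$ is continuous. Put $W_n(\theta)=\delta_n(\theta)^2Q_n/\sigma^2(\theta)$.

**A3** There is a random variable $W>0$ whose distribution function $F$ is continuous and satisfies $F(w)\sim\kappa w^\gamma$ as $w\downarrow0$, with $\kappa,\gamma>0$. Uniformly on compact subsets of $\Theta$, the sequence $E_\theta W_n(\theta)$ is bounded and
$$\sup_{w\ge n^6\delta_n(\theta)^2}\left|\frac{P_\theta(W_n(\theta)\le w)}{F(w)}-1\right|\longrightarrow0.$$

The conditions on $F$ imply

$$F(w)\asymp\min(1,w^\gamma),\qquad \lim_{\lambda\to1}\ \sup_{w>0}\left|\frac{F(\lambda w)}{F(w)}-1\right|=0. \tag{2.1}$$

To verify the last part of A3 it suffices to construct $W$ together with the observations so that, outside an event of probability $Cne^{-cn^4}$,

$$\big|W_n(\theta)^{1/2}-(1+o(1))W^{1/2}\big|\le Cn^{5/2}\delta_n(\theta), \tag{2.2}$$

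where the $o(1)$ is non-random and uniform on compact sets. Indeed, for $w\ge n^6\delta_n(\theta)^2$ this gives $P_\theta(W_n(\theta)\le w)=F((1+o(1))w)+O(ne^{-cn^4})$, while $F(w)\ge e^{-Cn}$.

The examples of [3] are the cases $N=1$ of the following two.

**Example 2.1** (Explosive autoregression). Let $X_j=\theta X_{j-1}+\epsilon_j$ in $R^N$, with $X_0=0$ and independent standard normal vectors $\epsilon_j$. Then A1 and A2 hold with
$$Q_n=\sum_{j=0}^{n-1}|X_j|^2,\quad Q_n\hat\theta_n=\sum_{j=1}^n\langle X_{j-1},X_j\rangle,\quad \sigma^2=1,\quad \delta_n(\theta)=(\theta^2-1)\theta^{-n}.$$
Put $Y=\sum_{j\ge1}\theta^{-j}\epsilon_j$ and $W=(\theta^2-1)|Y|^2\sim\chi^2_N$. Each vector $X_j-\theta^jY$ has the same normal law as $Y$. Outside an event of probability $Cne^{-cn^4}$, these vectors have length at most $n^2$ for all $j<n$, and Minkowski's inequality gives (2.2). Also $E_\theta W_n(\theta)\le N$. Thus A3 holds with $\gamma=N/2$.

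**Example 2.2** (Galton–Watson process). Let $X_0=N$, and let an individual have $j\ge1$ children with probability $\theta^{-1}(1-\theta^{-1})^{j-1}$. Then A1 and A2 hold with
$$Q_n=\sum_{j=0}^{n-1}X_j,\quad Q_n\hat\theta_n=\sum_{j=1}^nX_j,\quad \sigma^2=\theta(\theta-1),\quad \delta_n(\theta)=\theta^{1/2}(\theta-1)\theta^{-n/2}.$$
This is a Yule process observed at the times $j\log\theta$. By Kendall's representation [10], applied to each ancestor, it can be realized as
$$X_j=N+\mathcal P(W(\theta^j-1)),$$
where $\mathcal P$ is a unit Poisson process and $W$ is an independent gamma variable with shape $N$ and scale 1. Chernoff's bound gives $P(|\mathcal P(t)^{1/2}-t^{1/2}|\ge n^2)\le2e^{-n^4}$ for every $t$. Minkowski's inequality again gives (2.2), and $E_\theta W_n(\theta)\le N$. Thus A3 holds with $\gamma=N$.

On the loss we impose the following conditions.

**A4** The function $l$ is finite, non-increasing on $(-\infty,0]$ and non-decreasing on $[0,\infty)$, with $l(0)=0$ and $l(x)\to\infty$ as $|x|\to\infty$.

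**A5** As $x\to\infty$, $\ \log l(-x)\sim\mu x^q$ and $l(x)\sim\nu x^p$, where $\mu,\nu,p>0$ and $0<q<2$.

The risk of an estimator $T_n$ is
$$R_n(\theta)=E_\theta\,l\big((T_n-\theta)/\delta_n(\theta)\big),$$
and $R_{n,k}(\theta)$ is the supremum of $R_n(t)$ over $|t-\theta|\le k\delta_n(\theta)$. When $B<\infty$, we call $\{T_n\}$ *efficient at* $\theta$ if $\limsup_nR_{n,k}(\theta)\le B$ for every $k$.

Let $K(\theta,t)=\int_\theta^t(u-\theta)\sigma^{-2}(u)\,du$ and $S_n(\theta)=Q_n(\hat\theta_n-\theta)$. Then $K(\theta,t)\asymp(t-\theta)^2$, and A1 gives

$$\log\frac{L_n(t)}{L_n(\theta)}=S_n(\theta)\int_\theta^t\frac{du}{\sigma^2(u)}-Q_nK(\theta,t). \tag{2.3}$$

We abbreviate $\delta=\delta_n(\theta)$ and $W_n=W_n(\theta)$. For $\theta<\bar\theta$ put $\Delta=\bar\theta-\theta$ and $\bar\delta=\delta_n(\bar\theta)$, and define
$$Q_n^*=\frac{\mu\Delta^q}{K(\theta,\bar\theta)\,\bar\delta^{\,q}},\qquad w_n=\frac{\delta^2Q_n^*}{\sigma^2(\theta)},$$
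$$H(w)=E\big(1-(W/w)^{1/q}\big)_+^p=\int_0^1pz^{p-1}F\big((1-z)^qw\big)\,dz.$$
Thus $W_n/w_n=Q_n/Q_n^*$. The non-local term and the critical exponent are

$$\Pi_n=\Pi_n(\theta,\bar\theta)=\nu\,(\Delta/\delta)^pH(w_n),\qquad s^*=\frac{2-p/\gamma}{q}. \tag{2.4}$$

Three facts will be used repeatedly.

1. By A2, $\delta_n(t)\asymp\delta$ for $|t-\theta|\le1/n$, and $\delta_n(t)/\delta\to1$ if $t-\theta=o(1/n)$. Also $\delta_n(t)\ge c\delta$ for $t\le\theta$.

2. The function $H$ has both properties in (2.1), and $H(w)/w^\gamma$ has a finite positive limit as $w\downarrow0$. If $\bar\theta=\theta^s$, then $w_n\asymp\delta^{2-qs}$ and
$$\Pi_n\asymp\delta^{\gamma(2-qs)_+-p}, \tag{2.5}$$
uniformly for $\theta$ in compact subsets of $(1,\bar\theta)$. Hence $\Pi_n$ tends to zero if $s<s^*$, to a finite positive limit if $s=s^*$, and to infinity if $s>s^*$.

3. The function $\psi$ is finite, positive and continuous, and $\psi(\beta,w)\ge l(\beta)/2$. Hence $r$ is positive and continuous. Moreover
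$$B<\infty\iff p<\gamma(2-q)\iff s^*>1. \tag{2.6}$$

Since $r(w)\le\psi(0,1)$ for $w\ge1$, (2.6) follows once we show that $r(w)\asymp w^{-p/(2-q)}$ as $w\downarrow0$. For the upper bound take $\beta=C_1w^{-1/(2-q)}$ with $C_1$ large. When $\beta+y<0$ we have $l(\beta+y)\le Ce^{2\mu|y|^q}\le Ce^{wy^2/4}$, so $\psi(\beta,w)\le C(1+\beta^p+w^{-p/2})$. For the lower bound put $x=\epsilon w^{-1/(2-q)}$ with $\epsilon$ small. If $\beta\ge x$, then $\psi(\beta,w)\ge l(x)/2$. If $\beta<x$ and $w$ is small, then
$$\psi(\beta,w)\ge l(-x)P(G\le-2xw^{1/2})\ge\exp(\mu x^q/2-3\epsilon^{2-q}x^q)\ge x^p.$$

## 3. Main result

The first lemma collects the local facts that we need. Part (iii) is the bound of [3] for bounded approximations to the loss. We include the usual Bayes proof because we do not impose the integrability conditions of [3].

**Lemma 3.1.** *Assume* A1–A3.

(i) *For $\theta$ in a compact set, all $n$, all $x>0$ and $0<\eta\le1$,*
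$$P_\theta\big(|S_n(\theta)|\ge\eta x,\ Q_n\le x\big)\le2e^{-c\eta^2x}.$$

(ii) *If $\theta_n\to\theta\in\Theta$, then under $P_{\theta_n}$*
$$\big((\hat\theta_n-\theta_n)/\delta_n(\theta_n),\ W_n(\theta_n)\big)\Rightarrow(W^{-1/2}G,\ W).$$

(iii) *Assume also* A4, *and put $l_j(x)=\min\{j,\inf_y[l(y)+j|x-y|]\}$. For any estimators $T_n$,*
$$\lim_{j\to\infty}\lim_{k\to\infty}\liminf_{n\to\infty}\ \sup_{|t-\theta|\le k\delta_n(\theta)}E_t\,l_j\big((T_n-t)/\delta_n(t)\big)\ge B.$$

*Proof.* (i) Take $t=\theta\pm c_1\eta$ in (2.3), with $c_1$ small. On $\{\pm S_n(\theta)\ge\eta x,\ Q_n\le x\}$ the right side is at least $c\eta^2x$. Since $E_\theta[L_n(t)/L_n(\theta)]=1$, Markov's inequality applies.

(ii) By A3, $W_n(\theta_n)\Rightarrow W$. By (i), $Z_n=\delta_n(\theta_n)S_n(\theta_n)/\sigma^2(\theta_n)$ is tight. For $t_n=\theta_n+h\delta_n(\theta_n)$, (2.3) gives
$$\log\frac{L_n(t_n)}{L_n(\theta_n)}=hZ_n-\tfrac12h^2W_n(\theta_n)+o_P(1).$$
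Interchanging $t_n$ and $\theta_n$ shows that this log-likelihood ratio is also tight under $P_{t_n}$. The two sequences are therefore contiguous. By A3 and fact 1, $W_n(\theta_n)\Rightarrow W$ under $P_{t_n}$ as well. By Le Cam's third lemma, every subsequential limit $(Z,W)$ under $P_{\theta_n}$ satisfies
$$E\big[f(W)e^{hZ-h^2W/2}\big]=Ef(W)$$
for all $h$ and all bounded continuous $f$. Thus $Z$ given $W$ is $N(0,W)$. Finally, $(\hat\theta_n-\theta_n)/\delta_n(\theta_n)=Z_n/W_n(\theta_n)$.

(iii) Let $t=\theta+h\delta$, with $h$ uniform on $[-k,k]$. The function $l_j$ is continuous and equals $j$ outside a compact set. Replacing $\delta_n(t)$ by $\delta$ therefore changes the risk by $o(1)$.

Put $\hat h=(\hat\theta_n-\theta)/\delta$. By (2.3), the posterior density of $h$ is proportional to $\exp\{-W_n(h-\hat h)^2/2+o_P(1)\}$, uniformly on $[-k,k]$. By (ii), the expected mass that $N(\hat h,1/W_n)$ puts outside $[-k,k]$ tends to $P(|h+(2/W)^{1/2}G|>k)$. This vanishes as $k\to\infty$. So the expected variation distance between the posterior and $N(\hat h,1/W_n)$ vanishes as $n\to\infty$ and then $k\to\infty$. The limiting Bayes risk is consequently at least $E\,r_j(W)$, where the bounded continuous function $r_j$ is defined from $l_j$ as in (1.2).

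The functions $\beta\mapsto E\,l_j(\beta+w^{-1/2}G)$ are continuous on the compact set $[-\infty,\infty]$. They increase to $\psi(\cdot,w)$, extended by $\infty$ at the end points. Hence their minima increase to $r(w)$, and $E\,r_j(W)\uparrow B$. □

**Theorem 3.1.** *Assume* A1–A5 *and let $1<\theta<\bar\theta$. Suppose that the estimators $T_n$ satisfy*

$$\log^+R_n(\bar\theta)=o\big(\delta_n(\bar\theta)^{-q}\big). \tag{3.1}$$

*Then $\liminf_nR_n(\theta)/\Pi_n(\theta,\bar\theta)\ge1$. If $B<\infty$, then also*

$$\lim_{k\to\infty}\liminf_{n\to\infty}\frac{R_{n,k}(\theta)}{B+\Pi_n(\theta,\bar\theta)}\ge1. \tag{3.2}$$

Condition (3.1) is weak. It allows the risk at $\bar\theta$ to grow at any exponential rate.

*Proof.* Put $\Lambda_n=\log[L_n(\theta)/L_n(\bar\theta)]$. For $x>0$ and real $y$, a change of measure gives

$$R_n(\bar\theta)\ge l(-x/\bar\delta)\,e^{-y}\,P_\theta(T_n\le\bar\theta-x,\ \Lambda_n\le y). \tag{3.3}$$

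We shall deduce that, uniformly for $\theta$ in compact subsets of $(1,\bar\theta)$,

$$E_\theta\big[l((T_n-\theta)/\delta);\ W_n\le w_n\big]\ge(1-o(1))\Pi_n. \tag{3.4}$$

Fix $z\in(0,1)$ and $\eta\in(0,1/2)$, and let $x_n=(1-2\eta)(1-z)^qQ_n^*$. By (2.3) and Lemma 3.1(i), outside an event of probability $2e^{-cx_n}$, the inequality $Q_n\le x_n$ implies
$$\Lambda_n\le(1+\eta)K(\theta,\bar\theta)x_n\le y_n:=(1-\eta)\mu\big((1-z)\Delta/\bar\delta\big)^q.$$
Apply (3.3) with $x=(1-z)\Delta$ and $y=y_n$. By A5 and (3.1), for large $n$,
$$P_\theta(T_n\le\theta+z\Delta,\ \Lambda_n\le y_n)\le\exp(-c\bar\delta^{-q}).$$
Since $Q_n^*$ grows exponentially, A3 applies to $\{Q_n\le x_n\}$. Also $F(w_n)\ge e^{-Cn}$. Therefore
$$
\begin{aligned}
P_\theta(T_n>\theta+z\Delta,\ W_n\le w_n)&\ge P_\theta(Q_n\le x_n)-3\exp(-c\bar\delta^{-q})\\
&=(1+o(1))\,F\big((1-2\eta)(1-z)^qw_n\big).
\end{aligned}
$$
As $\eta$ is arbitrary, (2.1) shows that the left side is at least $F((1-z)^qw_n)-o(F(w_n))$.

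For each $\epsilon\in(0,1)$ and large $n$, A5 gives
$$l\big((T_n-\theta)/\delta\big)\ge(1-\epsilon)\nu(\Delta/\delta)^p\int_\epsilon^1pz^{p-1}1\{T_n>\theta+z\Delta\}\,dz.$$
By bounded convergence, the left side of (3.4) is thus at least
$$(1-\epsilon)\nu(\Delta/\delta)^p\big[H(w_n)-(\epsilon^p+o(1))F(w_n)\big].$$
Since $H\asymp F$, this proves (3.4) and the first assertion. It also proves (3.2) when $\Pi_n\to\infty$.

Otherwise $\Pi_n$ has a finite limit and $w_n\to0$. Uniformly for $|t-\theta|\le k\delta$, we then have $\Pi_n(t,\bar\theta)/\Pi_n(\theta,\bar\theta)\to1$, and the event in (3.4), formed at $t$, has $P_t$-probability $o(1)$. Use (3.4) on that event and $l\ge l_j$ on its complement. Since $l_j$ is bounded,
$$R_n(t)\ge\Pi_n(\theta,\bar\theta)+E_t\,l_j\big((T_n-t)/\delta_n(t)\big)-o(1).$$
Lemma 3.1(iii) now gives (3.2). □

We turn to attainment. Fix $J=[\underline\theta,\bar\theta]\subset\Theta$ and a compact interval $J'\subset\Theta$ containing $J$ in its interior. Let $\tilde\theta$ be the point of $J'$ nearest to $\hat\theta_n$. By A1, for $t\in J'$,

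$$D_n(t):=\log\frac{L_n(\tilde\theta)}{L_n(t)}\ge Q_nK(\tilde\theta,t)\ge cQ_n(t-\tilde\theta)^2. \tag{3.5}$$

The first inequality is an equality if $\tilde\theta=\hat\theta_n$. The next lemma is proved by the method of mixtures; compare de la Peña, Klass and Lai [5]. The full range $\lambda<1$ is needed for the sharp constant.

**Lemma 3.2.** *Under* A1–A3, *$\limsup_n\sup_{\theta\in J}E_\theta e^{\lambda D_n(\theta)}<\infty$ for every $0<\lambda<1$.*

*Proof.* Write $D=D_n(\theta)$, $d=|\tilde\theta-\theta|$ and $W^\sharp=\max(W_n,\delta^2)$. The mixture
$$\Xi=\int_{J'}\frac{L_n(t)}{L_n(\theta)}\,\frac{dt}{|t-\theta|\,\{1+\log^2(|t-\theta|/\delta)\}}$$
satisfies $E_\theta\Xi\le2\pi$.

Suppose that $D\ge1$. As $t$ moves from $\theta$ to $\tilde\theta$, the log-likelihood increases by $D$. Its slope in that direction is comparable to the decreasing quantity $Q_n|\hat\theta_n-t|$. On the last fraction $1/(2D)$ of this segment it is therefore within a constant of its maximum. Integrating over that part gives
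$$e^D\le CD\,\Xi\,\{1+\log^2(d/\delta)\}.$$

By (3.5) and $d\le C$, we have $d/\delta\le C(D/W^\sharp)^{1/2}$. In the other direction, either $\tilde\theta=\hat\theta_n$ and $1\le D\le CW_n(d/\delta)^2$, or $\tilde\theta$ is an end point of $J'$ and $d\ge c$. Hence $d/\delta\ge c\min\{1,(W^\sharp)^{-1/2}\}$. It follows that
$$e^D\le CD^2\,\Xi\,U,\qquad U=1+\log^2W^\sharp.$$

By A3, $E_\theta W^\sharp\le C$ and, for large $n$,
$$E_\theta(W^\sharp)^{-\gamma/2}\le C+C\delta^{-\gamma}(n^6\delta^2)^\gamma\le C.$$
So every moment of $U$ is bounded. For $\lambda<\lambda'<1$ we obtain $e^{\lambda D}\le e+C(\Xi U)^{\lambda'}$, and Hölder's inequality completes the proof. □

**Theorem 3.2.** *Assume* A1–A5 *and let $J=[\underline\theta,\bar\theta]\subset\Theta$.*

(a) *Suppose that $B<\infty$, and fix $\theta^\circ\in(\bar\theta^{\,1/s^*},\bar\theta)$. There are estimators such that, uniformly in $\theta\in J$,*
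$$R_n(\theta)\le(1+o(1))\big[B+\Pi_n(\theta,\bar\theta)\,1\{\theta\le\theta^\circ\}\big].$$
*In particular, if $\bar\theta<\underline\theta^{\,s^*}$, there are estimators with $\limsup_n\sup_JR_n\le B$.*

(b) *Suppose that $B=\infty$, and fix $\theta^\circ\in(\underline\theta,\bar\theta)$. There are estimators satisfying* (3.1) *such that $R_n(\theta)\le(1+o(1))\Pi_n(\theta,\bar\theta)$ uniformly in $\theta\in[\underline\theta,\theta^\circ]$.*

*Proof.* We begin with (a). Fix $\eta\in(0,1)$ and put $\mu'=(1+\eta)\mu$. The estimator depends on a number $w_0>0$, a step function $\beta$ with finitely many steps which vanishes on $[0,w_0)$, and a number $M>0$. These will be chosen in that order. With $\tilde W=W_n(\tilde\theta)$, set
$$T_n^0=\tilde\theta+\delta_n(\tilde\theta)\beta(\tilde W),\qquad M_n=M\,1\{\tilde W\ge w_0\},$$

$$T_n=\max\Big\{T_n^0,\ \sup_{t\in J}\Big[t-\delta_n(t)\Big(\frac{D_n(t)+M_n}{\mu'}\Big)^{1/q}\Big]\Big\}. \tag{3.6}$$

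Here $T_n^0$ is a shifted likelihood estimator of the kind suggested by [3]. It is raised until the loss from under-estimating any $t\in J$ is controlled by the likelihood ratio against $t$.

Let $\theta\in J$ be the true value. Write $D=D_n(\theta)$ and
$$x=(T_n-\theta)/\delta,\qquad x^0=(T_n^0-\theta)/\delta,\qquad \tilde h=(\tilde\theta-\theta)/\delta.$$
Taking $t=\theta$ in (3.6) and using A5 gives

$$l(x)1\{x\le0\}\le Ce^{\lambda(D+M_n)},\qquad \lambda=\frac{1+\eta/2}{1+\eta}<1. \tag{3.7}$$

For large $n$ we also have $x\le C/\delta$, so that $l(x)1\{x>0\}\le C\delta^{-p}$.

*Step 1: an exceptional event.* Let $\Omega_n=\{D\le n^2,\ W_n\ge n^6\delta^2\}$. By Lemma 3.2 and A3, $P_\theta(\Omega_n^c)\le Cn^{6\gamma}\delta^{2\gamma}$. Lemma 3.2 also makes the right side of (3.7) uniformly integrable. Hence

$$E_\theta[l(x);\Omega_n^c]\le o(1)+Cn^{6\gamma}\delta^{2\gamma-p}, \tag{3.8}$$

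which tends to zero by (2.6).

On $\Omega_n$, (3.5) gives $|\tilde h|\le C(D/W_n)^{1/2}$ and $|\tilde\theta-\theta|\le Cn^{-2}$. Thus $\delta_n(\tilde\theta)/\delta$ and $\tilde W/W_n$ tend to 1 uniformly there. Moreover, by A3,

$$P_\theta(\Omega_n,\ W_n\le w)\le(1+o(1))F(w)\quad\text{uniformly in }w>0. \tag{3.9}$$

*Step 2: splitting the supremum.* Work on $\Omega_n$, with $n$ large. Values $t<\theta-1/n$ do not affect (3.6), because the bracket is at most $t<T_n^0$.

For $t=\theta+h\delta$ with $|t-\theta|\le1/n$, subtract $\theta$ from the bracket and divide by $\delta$. By (3.5) and fact 1, the result is at most
$$h-c\{M_n+W_n(h-\tilde h)^2\}^{1/q}\le\tilde h+C_2W_n^{-1/(2-q)}-c_2M_n^{1/q}.$$
The constants $C_2,c_2$ do not depend on $w_0,\beta,M$.

For the remaining $t$ define
$$\varphi(t)=t-\theta-\delta_n(t)\big(D_n(t)/\mu'\big)^{1/q},\qquad Y_n=\delta^{-1}\sup_{\theta+1/n<t\le\bar\theta}\varphi(t)_+,$$
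with $Y_n=0$ if the range is empty. We have shown that

$$x^0\le x\le\max\big\{x^0,\ \tilde h+C_2W_n^{-1/(2-q)}-c_2M_n^{1/q},\ Y_n\big\}. \tag{3.10}$$

*Step 3: the non-local part.* Suppose that $t>\theta+1/n$ and $\varphi(t)>0$. On $\Omega_n$ we then have $cQ_n/n^2\le D_n(t)\le C\delta_n(t)^{-q}$, so

$$Q_n\le Cn^2\delta_n(t)^{-q}. \tag{3.11}$$

If $\theta>\theta^\circ$, then (3.9), (3.11) and the identity $2\gamma-p=q\gamma s^*$ give
$$E_\theta[l(Y_n);\Omega_n]\le C\delta^{-p}\big(n^2\delta^2\bar\delta^{-q}\big)^\gamma\le Cn^{2\gamma}\big(\bar\theta/(\theta^\circ)^{s^*}\big)^{\alpha q\gamma n}\longrightarrow0.$$

Now let $\theta\le\theta^\circ$, so that $Q_n^*\asymp\bar\delta^{-q}$, and put $w_n'=(1+2\eta)w_n$. There are two cases.

- If $t\le\bar\theta-n^{-1/2}$, then (3.11) gives $W_n/w_n\le Cn^2e^{-c\sqrt n}$, and trivially $\varphi(t)\le\Delta$.
- If $t>\bar\theta-n^{-1/2}$, then $\delta_n(t)\ge(1-o(1))\bar\delta$ and $D_n(t)\ge(1-o(1))Q_nK(\theta,\bar\theta)$. Hence $\varphi(t)\le\Delta\{1-(W_n/w_n')^{1/q}\}$ for large $n$.

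Together the two cases show that, for large $n$,
$$Y_n\le(1+\eta)(\Delta/\delta)\big(1-(W_n/w_n')^{1/q}\big)_+\quad\text{on }\Omega_n.$$
By A4 and A5, $l(y)\le(1+\eta)\nu y^p+C1\{y>0\}$ for $y\ge0$. Using (3.9) and $F\asymp H$, we obtain

$$E_\theta[l(Y_n);\Omega_n]\le(1+o(1))(1+\eta)^{p+1}\nu(\Delta/\delta)^pH(w_n')\le(1+\omega(\eta)+o(1))\Pi_n. \tag{3.12}$$

Here $\omega(\eta)\to0$ as $\eta\to0$, by fact 2.

*Step 4: the local part.* Put $V_n=\{(D/W_n)^{1/2}+W_n^{-1/(2-q)}\}1_{\Omega_n}$. By (3.9), Lemma 3.2 and Hölder's inequality,

$$\limsup_n\sup_{\theta\in J}E_\theta V_n^{p'}<\infty\qquad\text{for }0<p'<\gamma(2-q). \tag{3.13}$$

On $\Omega_n\cap\{\tilde W<w_0\}$ we have $M_n=0$ and $x^0=\tilde h$. There (3.7) and (3.10) give

$$l(x)\le C(e^{\lambda D}+V_n^p)+l(Y_n), \tag{3.14}$$

with $C$ free of $w_0,\beta,M$. The first term is uniformly integrable by Lemma 3.2, (3.13) and (2.6). The event has probability at most $F(2w_0)+o(1)$. Choose $w_0$ so small that the first term contributes at most $\eta$ to the risk for large $n$.

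The functions $r$ and $\psi$ are continuous, and $\psi(0,w)$ is bounded for $w\ge w_0$. We can therefore choose the step function $\beta$ so that
$$E[\psi(\beta(W),W);\ W\ge w_0]\le B+\eta.$$
Then choose $M$ so that
$$C_2(w_0/2)^{-1/(2-q)}-c_2M^{1/q}\le-2\sup|\beta|.$$

On $\Omega_n\cap\{\tilde W\ge w_0\}$ the middle term in (3.10) is now at most $x^0$ for large $n$. Hence $l(x)\le l(x^0)+l(Y_n)$ on this event. There we also have $|x^0|\le C(1+D^{1/2})$, and so $l(x^0)\le Ce^{D/2}$ because $q<2$. This gives uniform integrability. The loss has only countably many discontinuities, and $W$ has no atoms. Lemma 3.1(ii) therefore yields
$$E_\theta[l(x^0);\ \Omega_n,\ \tilde W\ge w_0]\longrightarrow E[\psi(\beta(W),W);\ W\ge w_0]$$
along every convergent sequence of parameter values in $J$, and hence uniformly on $J$.

Adding the contributions, we have, uniformly on $J$,
$$R_n(\theta)\le B+2\eta+o(1)+(1+\omega(\eta)+o(1))\,\Pi_n\,1\{\theta\le\theta^\circ\}.$$
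Letting $\eta=\eta_n$ decrease to zero sufficiently slowly proves the bound in (a). For the last assertion of (a), take $\theta^\circ<\underline\theta$.

*Proof of* (b). Use (3.6) with $\beta=0$ and $M=0$. The bounds (3.8), (3.12) and (3.13) did not use the finiteness of $B$. Inequality (3.14) now holds on all of $\Omega_n$. Since $x\le C/\delta$, we may replace $V_n$ in it by $\min(V_n,1/\delta)$.

Write $\bar\theta=(\theta^\circ)^{s^\circ}$, so that $s^\circ>1$, and choose $p'$ with
$$\gamma(2-qs^\circ)_+<p'<\gamma(2-q)\le p.$$
By (3.8) and (3.13), all contributions other than (3.12) are $O(\delta^{p'-p})$. By (2.5) this is $o(\Pi_n)$, uniformly for $\theta\le\theta^\circ$. Also $R_n(\bar\theta)=O(\bar\delta^{-p})$ by (3.7) and the line following it. Letting $\eta_n\to0$ sufficiently slowly gives the stated bound while preserving (3.1). □

The obstruction is one-sided. It disappears when the exponential penalty falls on over-estimation.

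**Theorem 3.3.** *Assume* A1–A4. *Suppose that $l(x)\le Ce^{\mu x^q}$ and $l(-x)\le C(1+x^p)$ for $x\ge0$, where $\mu>0$, $0<q<2$ and $0<p<\gamma(2-q)$. Then $B<\infty$, and there is one sequence of estimators such that $\limsup_n\sup_JR_n\le B$ for every compact $J\subset\Theta$.*

*Proof.* The continuity statements in fact 3 and the upper bound for $r$ given after (2.6) remain valid, so $B<\infty$. For a fixed interval $J$, use the mirror image of (3.6),
$$T_n=\min\Big\{T_n^0,\ \inf_{t\in J}\Big[t+\delta_n(t)\Big(\frac{D_n(t)+M_n}{\mu'}\Big)^{1/q}\Big]\Big\}.$$
Steps 1, 2 and 4 above used A5 only through upper bounds on $l$, and they apply with the signs reversed.

The non-local part now comes from $t<\theta-1/n$, where $\delta_n(t)\ge c\delta$. By (3.11) it vanishes on $\Omega_n$ unless $Q_n\le Cn^2\delta^{-q}$. By (3.9), its contribution to the risk is at most
$$Cn^{2\gamma}\delta^{\gamma(2-q)-p}\longrightarrow0.$$
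Thus $\limsup_n\sup_JR_n\le B+2\eta$. Finally let $\eta\downarrow0$ and $J\uparrow\Theta$ sufficiently slowly with $n$. □

We can now describe exactly the sets on which the bound (1.2) can be attained.

**Corollary 3.1.** *Assume* A1–A5 *and $B<\infty$, and let $\Theta_0\subset\Theta$ be non-empty. There is a sequence of estimators efficient at every point of $\Theta_0$ if and only if*
$$\bar\theta<\theta^{s^*}\qquad\text{for all }\theta,\bar\theta\in\Theta_0.$$

*Proof.* Efficiency at $\bar\theta$ implies (3.1). If $\bar\theta\ge\theta^{s^*}$, then $\lim\Pi_n>0$, and (3.2) excludes efficiency at $\theta$.

Conversely, take increasing closed intervals $I_m$, with end points in $\Theta_0$, whose union contains $\Theta_0$. Each $I_m$ lies in the interior of a compact interval $J_m\subset\Theta$ with $\max J_m<(\min J_m)^{s^*}$. Apply Theorem 3.2(a) to $J_m$. Let $m=m_n\to\infty$ so slowly that $\sup_{J_m}R_n\le B+1/m$ and $J_m$ contains the $1/n$-neighbourhood of $I_m$. The resulting estimators are efficient on $\Theta_0$. □

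For more distant points even consistency is incompatible with moderate risk. Sequential sampling does not help, and $B$ need not be finite.

**Corollary 3.2.** *Assume* A1–A5, *and let $\theta,\bar\theta\in\Theta$ satisfy $\theta^2<\bar\theta^{\,q}$. Let $T_n$ be based on the first $\tau_n$ observations, where $\tau_n$ is a finite stopping time with $E_\theta\tau_n\le n$; the choice $\tau_n=n$ is allowed. If $T_n\to\theta$ in $P_\theta$-probability, then*
$$\liminf_{n\to\infty}\ \delta_n(\bar\theta)^q\log R_n(\bar\theta)\ge\mu(\bar\theta-\theta)^q.$$
*In particular, a fixed-sample estimator consistent on $\Theta$ has a risk that grows doubly exponentially at every point of $\Theta$.*

*Proof.* Choose $\epsilon>0$ with $\theta^{2(1+\epsilon)}<\bar\theta^{\,q}$, and put $x_n=\bar\delta^{-q}/n$. By (2.3), Lemma 3.1(i) and the moment bound in A3,
$$P_\theta\Big(\max_{m\le(1+\epsilon)n}\Lambda_m>Cx_n\Big)\le\sum_{m\le(1+\epsilon)n}\big(C\theta^{2\alpha m}/x_n+2e^{-cx_n}\big)\longrightarrow0.$$
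Markov's inequality gives $P_\theta(\tau_n\le(1+\epsilon)n)\ge\epsilon/(1+\epsilon)$. Hence, for $0<x<\Delta$, the probability $P_\theta(T_n\le\bar\theta-x,\ \Lambda_{\tau_n}\le Cx_n)$ is bounded away from zero for large $n$. Inequality (3.3) holds for the stopped experiment with $\Lambda_{\tau_n}$ in place of $\Lambda_n$. Apply it with $y=Cx_n$, use A5, and let $x\uparrow\Delta$. For the last assertion take $\theta$ close to 1. □

**Example 3.1.** For the LINEX loss (1.1), $\psi(\cdot,w)$ is least at $\beta=-a/(2w)$, and $r(w)=ba^2/(2w)$. When $a<0$, A5 holds with $p=q=1$, $\mu=|a|$ and $\nu=b|a|$. This gives the following values.

| Model | $B$ is finite for | $B$ | $s^*$ |
|---|---|---|---|
| Example 2.1 | $N\ge3$ | $ba^2/\{2(N-2)\}$ | $2-2/N$ |
| Example 2.2 | $N\ge2$ | $ba^2/\{2(N-1)\}$ | $2-1/N$ |

When $a>0$, Theorem 3.3 applies for the same values of $N$.

For a critical case, take Example 2.1 with $a<0$, $N=4$, $\theta=4$ and $\bar\theta=8$. Then $w_n=(25|a|/14)2^{-n}$, and $H(w)\sim w^2/24$ as $w\downarrow0$. Among estimators with bounded risk at 8, the smallest possible value of $\lim_k\limsup_nR_{n,k}(4)$ is
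$$\frac{ba^2}{4}+\frac{125\,b|a|^3}{3528}.$$
The first term is the bound (1.2).

For $N=1$, as in [3], and $a<0$, the bound (1.2) is infinite. Theorems 3.1 and 3.2(b) show that the best risk at $\theta<\bar\theta$ subject to (3.1) is asymptotic to $\Pi_n$. This is of order $\min(\theta,\bar\theta^{1/2})^n$ for the autoregression and $\min(\theta,\bar\theta/\theta)^{n/2}$ for the branching process.

## 4. Concluding remarks

Under A1–A5, a finite bound (1.2) cannot be improved locally, since Theorem 3.2 attains it uniformly on every sufficiently short fixed interval. For an estimator that must also work at a larger value $\bar\theta$, it improves to $B+\Pi_n$ and no further. The extra term concerns the untruncated risk, which is the risk appearing in Theorem 3.1 of [3]. It is lost if the loss is truncated before $n\to\infty$.

Exponential growth of the loss matters. Theorem 3.3, with $q$ small, covers every loss satisfying A4 and $l(x)\le C(1+|x|^p)$ for some $p<2\gamma$, symmetric or not. In Example 2.1 the map $X_j\mapsto(-1)^jX_j$ changes $\theta$ to $-\theta$ and interchanges the two directions of error. So on the full explosive range $|\theta|>1$, with $N\ge3$ and $\delta_n=(\theta^2-1)|\theta|^{-n}$, neither sign of $a$ in (1.1) admits an everywhere efficient estimator.

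Two questions remain open. (1) For general offspring laws the lower tail of $W$ varies with $\theta$ and need not be a pure power; the exact non-local term in that case is not covered here. (2) Corollary 3.2 shows that sequential sampling with expected size $n$ cannot keep the risk bounded at both $\theta$ and $\theta^s$ when $s>2/q$. We have not determined the best sequential risks for smaller $s$.
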